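# The price of heterogeneity in one-round distributed quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu et al. (2021, *Neurocomputing*) found in simulations that iterative distributed quantile regression outperforms one-shot averaging, especially when the errors are heterogeneous. We determine how much of this gap is unavoidable for one-round methods. Suppose that $K$ machines hold $n$ observations each, $N=nK$, and the error distribution depends on at most $d$ of the $p$ covariates. If each machine sends one message of $b$ bits, the minimax squared error is, up to powers of $\log N$,
$$\frac pN+\min\Big\{\frac{p^2}{n^2},\ \frac{dp^2}{Nb}\Big\}.$$
We assume bounded coefficients, well-conditioned sub-Gaussian covariates, Lipschitz error densities bounded below at the quantile, $\log^2N\lesssim p\lesssim n/\log^3N$ and $b\gtrsim p\log^4N$. The other $p-d$ covariates must satisfy a symmetry condition, which holds for centered Gaussian designs and is void for $d=p$. Thus, up to logarithms, once $K$ exceeds $n/p$ the pooled rate costs $p(d+1)$ bits per machine in one round. Two rounds need only about $p$ bits, for every $K$, when $n\ge dp\log N$. The one-round rate is attained by a linear program that does not know $d$.

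*Keywords:* Communication complexity; Distributed computing; Heterogeneous data; Minimax lower bound; Quantile regression

## 1. Introduction

When a data set is spread over many machines, the cheapest way to fit a quantile regression (QR) model [1] is to average the local fits. Averaging does not reduce bias, so it loses accuracy when there are too many machines [2,3]. Surrogate loss methods [4,5] avoid this loss by exchanging gradients repeatedly. Hu et al. [6] adapted them to the unsmoothed check loss. In their experiments, the advantage over averaging grows with the number of machines, and it is much larger when the error distribution depends on the covariates. This raises two questions. Is the failure peculiar to averaging, or shared by all one-round methods? And why should heterogeneity matter?

In this paper, we answer both questions in the minimax sense. We measure heterogeneity by the number $d$ of covariates on which the error distribution may depend. With $K$ machines, $n$ observations per machine, $N=nK$ and one message of $b$ bits per machine, the best possible mean squared error is
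$$\frac pN+\min\Big\{\frac{p^2}{n^2},\ \frac{dp^2}{Nb}\Big\}\tag{1}$$
up to logarithmic factors. The result holds under standard QR conditions and a conditional symmetry of the remaining $p-d$ covariates, for $\log^2N\lesssim p\lesssim n/\log^3N$ and $b\gtrsim p\log^4N$. Under these conditions, and ignoring logarithms, the following picture emerges.

* Up to $n/p$ machines, averaging attains the pooled rate $p/N$.
* Beyond $n/p$ machines, each covariate that influences the errors costs one more $p$-vector per message. Unrestricted heterogeneity costs $p^2$ bits per machine, whatever the messages encode.
* If $n\gtrsim dp$, a second round removes this cost for every $K$.

Several earlier results bear on these questions. Volgushev et al. [3] gave nearly sharp limits on $K$ for averaged QR in fixed dimension and for local bases. Their lower bounds concern that one estimator. Chen et al. [7] relaxed the restriction by smoothing and iterating. Tan et al. [8] attained the pooled rate with vector messages in $O(\log K/\log(n/p))$ rounds, and recent work studies other kinds of summaries [9,10]. Lower bounds for arbitrary protocols in Gaussian location and linear models require about $p$ bits per machine, with or without interaction [11,12]. Barriers specific to one round are known for deterministic optimization [13], for learning with one example per machine [14] and for general convex losses [15]. They do not cover a well-specified QR model with a large sample on every machine. To our knowledge, neither a superlinear lower bound on message length nor the dependence on $d$ was known for this problem.

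Our proofs use several existing ideas. Replacing the loss by a linear function away from a pilot fit is due to Portnoy and Koenker [16], and subsampling for QR appears in [17]. Correcting a sparse bias by an $\ell_1$ penalty is familiar from transfer learning [18], and our curvature argument resembles that of [19]. The leave-one-out sign property in Lemma 3 is closely related to [20]. The periodic errors in the lower bound are inspired by continuous learning with errors [21], and their Fourier expansion by one-way communication bounds such as [22]. The main new tool is Proposition 2. It shows that a $b$-bit message carries no more information about a fine oscillation in the error density than about $1+b/p$ observations do, even if the receiver knows the regression coefficients.

Section 2 sets up the problem and a sampled surrogate loss. Section 3 gives the algorithms and Section 4 the theorems. Section 5 contains examples and Section 6 concludes. Proofs are in the Appendix.

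## 2. Distributed quantile regression under a communication budget

Fix $\tau\in(0,1)$ and write $\ell=\log N$. Machine $k$ holds $n$ independent observations $(x_i,y_i)\in\mathbb R^p\times\mathbb R$ from a distribution $P_k$, where $n$ is even. The machines are independent. The $P_k$ may differ, but all satisfy
$$Q_\tau(y\mid x)=x^\top\beta_0 .\tag{2}$$
Put $\varepsilon=y-x^\top\beta_0$, $\psi_\tau(u)=\tau-I\{u<0\}$ and $\rho_\tau(u)=u\psi_\tau(u)$.

In a *one-round protocol*, every machine sends one of at most $2^b$ messages to a server that holds no data, and the server outputs an estimate. Messages may be arbitrary measurable functions of the local data and of shared or private randomness. In a *two-round protocol*, the server broadcasts at most $b$ bits after the first round, and every machine sends a second message of at most $b$ bits.

Our estimator splits each local sample in half. On machine $k$, let $\widehat\beta_k$ be the QR fit to the first half, projected onto the Euclidean ball of radius 2. Ties between minimizers are broken by the smallest residual sum of squares and then by the smallest norm. Let $\bar\beta=K^{-1}\sum_k\widehat\beta_k$.

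The second halves are used to correct $\bar\beta$. Let $a_k$ be a pilot value known to machine $k$. For an observation in its second half, put $e_i=y_i-x_i^\top a_k$, which is nonzero almost surely. For every $\beta$,
$$\rho_\tau(y_i-x_i^\top\beta)=\psi_\tau(e_i)(y_i-x_i^\top\beta)+H_i(\beta),\qquad H_i(\beta)=\{\operatorname{sgn}(e_i)(x_i^\top\beta-y_i)\}_+ .\tag{3}$$
The linear parts are summarized by the subgradient $g_k=-(2/n)\sum_i\psi_\tau(e_i)x_i$, as in [6]. The hinge $H_i$ matters only when $|e_i|$ is small, so we sample such hinges. With independent Bernoulli($q$) variables $\xi_i$, define
$$\widetilde L(\beta)=\Big\langle\frac1K\sum_{k=1}^Kg_k,\beta\Big\rangle+\frac{2}{Nq}\sum_i\xi_iI\{|e_i|\le h\}H_i(\beta),\tag{4}$$
where $i$ runs over all second halves. The estimator $\widetilde\beta$ is the projection onto the unit ball of a solution of
$$\min_{\|\beta\|_\infty\le2}\ \widetilde L(\beta)+\lambda\|\beta-\bar\beta\|_1 .\tag{5}$$
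This is a linear program. We do not assume that $\beta_0$ is sparse. The penalty is useful because the *bias* of $\bar\beta$ is essentially $d$-sparse.

## 3. Algorithm

Given a pilot accuracy $r$ and a sampling intensity $m$, set
$$q=\frac m{nr},\qquad h=C_hr\sqrt\ell,\qquad\lambda=C_\lambda r\sqrt{\frac{\ell}{Km}} .\tag{6}$$
The constants in this section depend only on $\tau$ and on the constant $A$ of Section 4. Every transmitted number is rounded to the nearest point of $N^{-10}\mathbb Z\cap[-N^2,N^2]$.

**Algorithm 1.** Local summary at the pilot $a_k$.

1. Compute the residuals $e_i$ and the subgradient $g_k$ on the second half of the sample.
2. Select each observation with $|e_i|\le h$ independently with probability $q$. Keep at most $C_sm\sqrt\ell$ of them.
3. Send $g_k$ and, for each kept observation, $\operatorname{sgn}(e_i)(x_i,y_i)$.

For $m\ge1$, this summary and $\widehat\beta_k$ together take at most $C_bmp\ell^2$ bits.

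**Algorithm 2.** Distributed QR in $B\in\{1,2\}$ rounds.

1. Machine $k$ sends $\widehat\beta_k$.
2. If $B=1$, it appends to the same message the output of Algorithm 1 with $a_k=\widehat\beta_k$ and
$$r=r_1=C_r\sqrt{p/n},\qquad m=\min\{b/(C_bp\ell^2),\ p\ell\}.$$
3. If $B=2$, the server broadcasts $\bar\beta$. Each machine then runs Algorithm 1 with $a_k=\bar\beta$ and
$$r=r_2=C_r'\big(p\sqrt\ell/n+\sqrt{p\ell/N}\big),\qquad m=\ell^2(1+dp\ell/n).$$
4. The server solves (5) and returns $\widetilde\beta$.

The one-round version does not use $d$. The two-round version needs only an upper bound on it, and $d=p$ is always valid.

## 4. Minimax properties

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $z_\tau=\Phi^{-1}(\tau)$. Fix $A\ge4/\phi(z_\tau)$. We impose the following conditions on every $P_k$.

**C1** $\|\beta_0\|_2\le1$.

**C2** For every unit vector $u$, $\mathrm E\exp\{(u^\top x)^2/A^2\}\le2$ and $\mathrm E(u^\top x)^2\ge1/A$.

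**C3** Given $x$, the error $\varepsilon$ has an $A$-Lipschitz density $f_k(\cdot\mid x)$ on $\mathbb R$, and $f_k(0\mid x)\ge1/A$.

**C4** There is a set $S\subseteq\{1,\dots,p\}$ with $|S|\le d$, common to all machines, such that

(i) $\varepsilon$ is independent of $x$ given $x_S$;

(ii) for some matrix $\Gamma_k$, the conditional law of $x_{S^c}-\Gamma_kx_S$ given $x_S$ is symmetric about zero.

Conditions C2 and C3 are usual for QR in growing dimension; compare [8]. Condition C4(ii) holds for every $S$ under a centered Gaussian design with any covariance. An intercept can be included by counting it in $S$. For $d=p$, C4 is void. The set $S$ is unknown.

Let $\mathcal P_d$ be the class of $(P_1,\dots,P_K)$ satisfying (2) and C1–C4. Let $\mathcal R(b,d)$ be the infimum, over one-round protocols, of the largest mean squared Euclidean error over $\mathcal P_d$. Below, $c$, $C$ and $C_0$ are positive constants depending only on $(\tau,A)$, with $C_0$ sufficiently large. We assume throughout that
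$$p\ge C_0\ell^2,\qquad n\ge C_0p\ell^3,\qquad 0\le d\le p.\tag{7}$$

**Theorem 1.** *Under (7), for every $b\ge C_0p\ell^4$,*
$$c\Big[\frac pN+\ell^{-3}\min\Big\{\frac{p^2}{n^2},\frac{dp^2}{Nb}\Big\}\Big]\le\mathcal R(b,d)\le C\Big[\frac pN+\ell^{3}\min\Big\{\frac{p^2}{n^2},\frac{dp^2}{Nb}\Big\}\Big].$$

This follows from part (i) of each of the next two theorems.

**Theorem 2.** *Under (7), the following hold uniformly over $\mathcal P_d$.*

*(i) If $b\ge C_0p\ell^4$, Algorithm 2 with $B=1$ sends at most $b$ bits per machine, and*
$$\mathrm E\|\widetilde\beta-\beta_0\|_2^2\le C\Big[\frac pN+\min\Big\{\frac{p^2\ell}{n^2},\frac{dp^2\ell^3}{Nb}\Big\}\Big].$$

*(ii) Algorithm 2 with $B=2$ uses messages of at most $Cp\ell^4(1+dp\ell/n)$ bits, and $\mathrm E\|\widetilde\beta-\beta_0\|_2^2\le Cp/N$.*

**Theorem 3.** *Assume (7) and $b\ge p$.*

*(i) The output $\check\beta$ of any one-round protocol satisfies*
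$$\sup_{\mathcal P_d}\mathrm E\|\check\beta-\beta_0\|_2^2\ge c\Big[\frac pN+\min\Big\{\frac{p^2}{n^2\ell^3},\frac{dp^2}{Nb\ell^2}\Big\}\Big].$$
*This remains true if $P_1=\dots=P_K$, $x\sim\mathrm N(0,I_p)$ and $S$ is known.*

*(ii) Suppose that machine 1 may publish its entire sample before the other machines send their messages. Then the displayed bound over $\mathcal P_d$ holds with $d/n$ as a third entry in the minimum.*

**Remark 1.** Under (7), $b=Cp\ell^3(d+\ell)$ bits give the pooled rate in one round for every $K$. Conversely, let $D\ge1$, $b\ge p$ and $K\ge CDn\ell^3/p$. Then $\mathcal R(b,d)\le Dp/N$ forces $b\ge cpd/(D\ell^2)$.

**Remark 2.** Lemma 3 shows that plain averaging has risk at most $C(p/N+p^2\ell/n^2)$. Hence, for $p\le b\le nd/K$, no one-round protocol improves on the worst-case risk of averaging by more than logarithmic factors.

**Remark 3.** Theorem 3(ii) covers a single iteration of the surrogate methods in [5,6,8], when the pilot is computed on the master and each reply has at most $b$ bits.

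## 5. Examples

The following are consequences of the theorems under (7). We report no numerical experiments.

### 5.1. Heterogeneity in a few covariates

Consider a Gaussian design with an intercept and errors $\varepsilon=\sigma(x_1)\epsilon$, where $\epsilon$ is independent of $x$ and C1–C3 hold. This is the heterogeneous design of [6] with a regular scale function; their choice $1+x_1$ violates C3. Here $d\le2$, so one round of $Cp\ell^4$ bits attains the pooled rate for every $K$. In such models, iteration is not needed to repair averaging.

### 5.2. Heterogeneity along an unknown direction

In the proof of Theorem 3, the error distribution depends on $x$ only through one index $x^\top\delta$. A single index with an unknown dense direction is therefore as costly as unrestricted heterogeneity.

For example, take $d=p$ and $n=K=p^3$, and ignore logarithms. The pooled risk is $p^{-5}$. One round with $p\le b\le p^2$ has minimax risk $p^{-3}/b$, so vector messages lose a factor $p$. Two rounds of vector messages attain $p^{-5}$.

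## 6. Conclusions

Under C1–C4 and (7), we have found the one-round minimax risk of distributed QR, up to logarithmic factors, for all $b\ge C_0p\ell^4$. Beyond about $n/p$ machines, the message length needed for the pooled rate grows linearly with the number of covariates that influence the errors. Mean regression behaves differently, since local least squares fits remain unbiased under heteroscedasticity.

Our lower bound is a worst case over a nonparametric class of errors, and it does not settle parametric location-scale submodels. The exact logarithmic factors also remain open, as do the optimal two-round message length for $n<dp\ell$ and the necessity of C4(ii) for small $d$.

## Appendix A. Proofs

We write $\|\cdot\|$ for the Euclidean norm. "With high probability" means with probability at least $1-CN^{-10}$. For a random variable $Y$, let $\|Y\|_*=(\mathrm E|Y|^{10\ell})^{1/(10\ell)}$. By Markov's inequality, $|Y|\le e\|Y\|_*$ with high probability. Condition C3 implies $f_k\le A$. The constant $C_0$ is chosen last; by (7), this makes $\ell$ and $n/p$ as large as needed.

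### A.1. Preliminary lemmas

In Lemmas 1 and 2 there are $n_0\le N$ independent observations, each drawn from one of the $P_k$. For $q\in(0,1]$, put
$$\eta(t)=\sqrt{\frac{\ell t}{n_0q}}+\frac{\ell^{3/2}}{n_0q}.$$

**Lemma 1.** *Let the pairs $(x_i,v_i)$ be independent, with $\mathrm Ev_ix_i=0$, $|v_i|\le1/q$ and $\mathrm Ev_i^2x_{ij}^2\le Ct/q$ for all $j$. Then $\big\|\,\|n_0^{-1}\sum_iv_ix_i\|_\infty\big\|_*\le C'\eta(t)$.*

*Proof.* For independent centered $Y_i$, Rosenthal's inequality in the form of [23] gives
$$\Big\|\sum_iY_i\Big\|_*\le C\Big\{\sqrt\ell\Big(\sum_i\mathrm EY_i^2\Big)^{1/2}+\ell\,\big\|\max_i|Y_i|\big\|_*\Big\}.$$
Take $Y_i=v_ix_{ij}$. By C2, $\|\max_i|x_{ij}|\|_*\le C\sqrt\ell$. The maximum over $j$ costs a factor $p^{1/(10\ell)}\le e$. ∎

**Lemma 2.** *There are constants $c_0,c_1,C_1$ with the following property. Fix $\beta^*$ with $\|\beta^*-\beta_0\|\le c_0$, and fix $s\in(0,c_0]$. Put $e_i^*=y_i-x_i^\top\beta^*$, $w_i=\xi_i/q$, $B_i(\Delta)=\{\operatorname{sgn}(e_i^*)x_i^\top\Delta-|e_i^*|\}_+$ and*
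$$g^*=-\frac1{n_0}\sum_i\psi_\tau(e_i^*)x_i,\qquad G(\Delta)=\frac1{n_0}\sum_iw_iI\{|e_i^*|\le s\}B_i(\Delta).$$
*With high probability, $\|g^*\|\le C_1(\|\beta^*-\beta_0\|+\sqrt{p/n_0})$ and*
$$G(\Delta)\ge c_1s^2-C_1\eta(s)\|\Delta\|_1\quad\text{whenever }\|\Delta\|=s.$$

*Proof.* We have $|\mathrm E\{\psi_\tau(e_i^*)\mid x_i\}|\le A|x_i^\top(\beta^*-\beta_0)|$, so $\|\mathrm Eg^*\|\le C\|\beta^*-\beta_0\|$. The summands of $g^*$ are sub-Gaussian in every direction. A union bound over a $1/2$-net of the sphere, together with $p\ge\ell$, gives the first claim.

Let $\|\Delta\|=s$. By C2 and the Paley–Zygmund inequality, $|x_i^\top\Delta|\ge s/\sqrt{2A}$ with probability at least some $c>0$. If $c_0$ is small, Chebyshev's inequality gives $|x_i^\top(\beta^*-\beta_0)|+s\le1/(2A^2)$ with probability at least $1-c/2$. When both events occur, the conditional density of $e_i^*$ is at least $1/(2A)$ on $[-s,s]$. The conditional mean of $I\{|e_i^*|\le s\}B_i(\Delta)$ is then at least $s^2/(8A^2)$. Hence $\mathrm EG(\Delta)\ge2c_1s^2$ for some $c_1>0$.

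Each $B_i$ is a 1-Lipschitz function of $x_i^\top\Delta$ that vanishes at zero. Let $\sigma_i$ be independent random signs. Symmetrization and contraction [24, Lemma 6.3 and Theorem 4.12] give, for $R>0$,
$$\Big\|\sup_{\|\Delta\|_1\le R}|G(\Delta)-\mathrm EG(\Delta)|\Big\|_*\le4R\,\Big\|\,\big\|n_0^{-1}\textstyle\sum_i\sigma_iw_iI\{|e_i^*|\le s\}x_i\big\|_\infty\Big\|_* .$$
Since $P(|e_i^*|\le s\mid x_i)\le2As$, Lemma 1 bounds the supremum by $C_1\eta(s)R$ with high probability. Choose $R=c_1s^2/\{C_1\eta(s)\}$. If $\|\Delta\|_1\le R$, then $G(\Delta)\ge c_1s^2$. Otherwise the claimed lower bound is negative, while $G\ge0$. ∎

**Lemma 3.** *For suitable $C_r$ and $C_r'$, with probability at least $1-CN^{-9}$, we have $\max_k\|\widehat\beta_k-\beta_0\|\le r_1$ and $\|\bar\beta-\beta_0\|\le r_2/2$. Moreover,*
$$\mathrm E\|\bar\beta-\beta_0\|^2\le C\Big(\frac pN+\frac{p^2\ell}{n^2}\Big),\qquad\mathrm E\|(\bar\beta-\beta_0)_{S^c}\|^2\le C\frac pN.\tag{8}$$

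*Proof. Step 1: local error.* Apply Lemma 2 with $q=1$, $\beta^*=\beta_0$, $s=r_1$ and $n_0\in\{n/2,n/2+1\}$. By (7), $\ell r_1\le1$ and $\sqrt p\,\eta(r_1)\le C\sqrt{p/n}$, where $C$ does not depend on $C_r$. Use (3) with pilot $\beta_0$. For $\|\Delta\|=r_1$, the average check loss at $\beta_0+\Delta$ exceeds its value at $\beta_0$ by at least
$$\langle g^*,\Delta\rangle+G(\Delta)\ge c_1r_1^2-Cr_1\sqrt{p/n}.$$
This is positive for large $C_r$. By convexity, with high probability all minimizers lie within $r_1$ of $\beta_0$. On this event the design has full rank and the projection is inactive. In particular, $\mathrm E\|\widehat\beta_k-\beta_0\|^2\le Cp/n$.

*Step 2: size of the bias.* Let $\widehat\beta$ be the unprojected fit to observations $1,\dots,n/2$, and let $F$ be their summed check loss. Add an independent observation $(x_0,y_0)$ from $P_k$. Let $\widehat\beta^+$ be the new fit, let $e_i^+$ be its residuals, and put $e_0=y_0-x_0^\top\widehat\beta$.

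If $e_0^+>0$, then $\widehat\beta^+$ is a local, hence global, minimizer of $F(\beta)-\tau x_0^\top\beta$. Since $F(\widehat\beta)\le F(\widehat\beta^+)$, it follows that $x_0^\top\widehat\beta\le x_0^\top\widehat\beta^+$, so $e_0>0$. Likewise, $e_0^+<0$ implies $e_0<0$. Thus $\psi_\tau(e_0)=\psi_\tau(e_0^+)$ unless $e_0^+=0$.

By C3, almost surely at most $p$ of the $e_i^+$ vanish. For a unit vector $u$, optimality of $\widehat\beta^+$ gives
$$\Big|\sum_{i=0}^{n/2}\psi_\tau(e_i^+)u^\top x_i\Big|\le\sum_{i:\,e_i^+=0}|u^\top x_i|\le p\max_i|u^\top x_i|.$$
By exchangeability, both $|\mathrm E\psi_\tau(e_0^+)u^\top x_0|$ and $\mathrm E\,I\{e_0^+=0\}|u^\top x_0|$ are at most $Cp\sqrt\ell/n$. Therefore $\|\mathrm E\psi_\tau(e_0)x_0\|\le Cp\sqrt\ell/n$. Replacing $\widehat\beta$ by $\widehat\beta_k$ changes this expectation by $O(N^{-10})$.

Let $\Sigma_k=\mathrm E f_k(0\mid x)xx^\top\succeq A^{-2}I_p$. By C2 and C3, for every fixed $\Delta$,
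$$\|\mathrm E\psi_\tau(\varepsilon-x^\top\Delta)x+\Sigma_k\Delta\|\le C\|\Delta\|^2.$$
Take $\Delta=\widehat\beta_k-\beta_0$, average, and use Step 1. This gives $\|\mathrm E\widehat\beta_k-\beta_0\|\le Cp\sqrt\ell/n$.

*Step 3: support of the bias.* Let $\Omega$ be the linear involution $(x_S,x_{S^c})\mapsto(x_S,2\Gamma_kx_S-x_{S^c})$. By C4, $(\Omega x,\varepsilon)$ has the same law as $(x,\varepsilon)$. When the design has full rank, our tie-breaking rule is equivariant. Replacing each $x_i$ by $\Omega x_i$ then changes $\widehat\Delta=\widehat\beta-\beta_0$ into $\Omega^\top\widehat\Delta$, whose $S^c$ block is $-\widehat\Delta_{S^c}$.

Hence $\widehat\Delta_{S^c}I\{\text{full rank},\ \|\widehat\Delta_{S^c}\|\le1\}$ has mean zero. By Step 1, $\|(\mathrm E\widehat\beta_k-\beta_0)_{S^c}\|\le CN^{-10}$.

Independence across machines now gives (8). For the tail bound on $\bar\beta$, consider the independent vectors $(\widehat\beta_k-\beta_0)I\{\|\widehat\beta_k-\beta_0\|\le r_1\}$. The norm of their centered average has mean at most $r_1/\sqrt K$. By the bounded differences inequality, it is at most $Cr_1\sqrt{\ell/K}$ with high probability. Combine this with Steps 1 and 2. ∎

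Rounding changes $\bar\beta$ by $O(N^{-9})$, so (8) also holds for the rounded average.

### A.2. Proof of Theorem 2

**Proposition 1.** *Let $\sqrt{p/N}\le r\le1/\ell$ and $\ell^2\le m\le nr$. Condition on the first halves, and suppose that $\max_k\|a_k-\beta_0\|\le r$ and $\|\bar\beta-\beta_0\|\le2r$. With high probability,*
$$\|\widetilde\beta-\beta_0\|^2\le C\vartheta^2,\qquad\vartheta^2=\frac pN+\sum_{j=1}^p\min\{(\bar\beta_j-\beta_{0j})^2,\lambda^2\}.$$

*Proof.* Let $S^*=\{j:|\bar\beta_j-\beta_{0j}|>\lambda\}$. Let $\beta^*$ equal $\beta_0$ on $S^*$ and $\bar\beta$ elsewhere. Then
$$\vartheta^2=p/N+\|\beta^*-\beta_0\|^2+\lambda^2|S^*|\le5r^2.$$
Put $s=C_2\vartheta$, where $C_2$ depends only on $c_1$ and $C_1$. The constants $C_h$ and $C_\lambda$ are chosen after $C_2$. We use the notation of Lemma 2 with $n_0=N/2$, and at first ignore rounding and the cap in Algorithm 1.

Since $\|a_k-\beta^*\|\le3r$, a large $C_h$ ensures that $s\le h/2$ and, with high probability, $\max_i|e_i-e_i^*|\le h/2$. Then $|e_i|\le h$ whenever $|e_i^*|\le s$ or $\psi_\tau(e_i)\ne\psi_\tau(e_i^*)$. Comparing (3) at the pilots $a_k$ and $\beta^*$ gives
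$$H_i(\beta^*+\Delta)-H_i(\beta^*)=\{\psi_\tau(e_i)-\psi_\tau(e_i^*)\}x_i^\top\Delta+B_i(\Delta).$$
As $B_i\ge0$, we obtain
$$\widetilde L(\beta^*+\Delta)-\widetilde L(\beta^*)\ge\langle g^*+\zeta,\Delta\rangle+G(\Delta),\tag{9}$$
where
$$\zeta=\frac2N\sum_i(w_i-1)\{\psi_\tau(e_i)-\psi_\tau(e_i^*)\}x_i .$$

Given $x_i$, the signs of $e_i$ and $e_i^*$ differ with probability at most $A|x_i^\top(a_k-\beta^*)|$. Lemma 1 therefore gives $\|\zeta\|_\infty\le C\eta(r)$ with high probability. Since $n_0q=Km/(2r)$ and $m\ge\ell^2$, we have $\eta(r)\le4r\sqrt{\ell/(Km)}$. Also $s\le\sqrt5C_2r$. For large $C_\lambda$, it follows that $\|\zeta\|_\infty\le\lambda/2$ and $C_1\eta(s)\le\lambda/2$.

Because $\beta^*-\bar\beta$ is supported on $S^*$,
$$\|\beta^*+\Delta-\bar\beta\|_1-\|\beta^*-\bar\beta\|_1\ge\|\Delta\|_1-2\sqrt{|S^*|}\,\|\Delta\|.$$
Combine this with (9) and Lemma 2. For $\|\Delta\|=s$, the objective in (5) at $\beta^*+\Delta$ exceeds its value at $\beta^*$ by at least
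$$c_1s^2-\big(\|g^*\|+2\lambda\sqrt{|S^*|}\big)s\ge c_1s^2-(3C_1+2)\vartheta s\ge c_1s^2/2,$$
provided $C_2$ is large. By convexity, the same lower bound holds for all $\|\Delta\|\ge s$.

It remains to account for the cap and for rounding. The number of observations selected on a machine is binomial with mean at most $AC_hm\sqrt\ell$. By Chernoff's bound, for large $C_s$ no machine reaches the cap, with high probability. Also, with high probability all $|x_{ij}|\le N$, and then all transmitted numbers lie in $[-N^2,N^2]$. Since $1/q\le N$, rounding changes the objective by $O(N^{-8})$ uniformly on the feasible set. This is less than $c_1s^2/4$. As $\beta^*$ is feasible, every solution lies within $s$ of $\beta^*$. By C1, the final projection does not increase the error. ∎

For both versions of Algorithm 2, the conditions on $r$ and $m$ follow from (7), together with $b\ge C_0p\ell^4$ when $B=1$. Lemma 3 supplies the conditions on $a_k$ and $\bar\beta$. The error is always at most 2. Proposition 1 and (8) therefore give
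$$\mathrm E\|\widetilde\beta-\beta_0\|^2\le C\Big[\frac pN+\min\Big\{\frac{p^2\ell}{n^2},\,d\lambda^2\Big\}\Big].\tag{10}$$

For $B=1$, we have $\lambda^2=Cp\ell/(Nm)$. If $m=p\ell$, then $d\lambda^2\le Cp/N$. Otherwise $d\lambda^2\le Cdp^2\ell^3/(Nb)$. This proves (i).

For $B=2$, the message length is at most $C_bmp\ell^2$, as claimed. If $K\le n/(p\ell)$, then $p^2\ell/n^2\le p/N$. Otherwise $r_2^2\le Cp^2\ell^2/n^2$, and
$$d\lambda^2\le C\,\frac pN\cdot\frac{dp\ell^3}{nm}\le C\frac pN .$$
In both cases (10) proves (ii). ∎

### A.3. The information in one message

Write $|c|$ for the number of nonzero entries of a vector $c$. The next lemma is a weighted, approximate form of Odlyzko's observation [25] that a subspace of small dimension contains few sign vectors.

**Lemma 4.** *Let $V\subseteq\mathbb R^n$ be a subspace of dimension $\Lambda$, let $0\le v\le1$, and let $\gamma>0$. Then*
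$$\sum_{c\in\{0,\pm1\}^n}(v/2)^{|c|}e^{-\gamma\operatorname{dist}(c,V)^2}\le\exp\big(2v\Lambda+nve^{-\gamma/2}\big).$$

*Proof.* Let $\Pi$ be the orthogonal projection onto $V^\perp$, let $g$ be a standard Gaussian vector in $V^\perp$, and put $t_i=\Pi_{ii}$. Then $g_i\sim\mathrm N(0,t_i)$ and $\sum_i(1-t_i)=\Lambda$. Since $e^{-\gamma\|\Pi c\|^2}=\mathrm E\exp(\mathrm i\sqrt{2\gamma}\,g^\top c)$, the sum equals $\mathrm E\prod_iF(g_i)$, where $F(z)=1+v\cos(\sqrt{2\gamma}z)$.

We use the geometric Brascamp–Lieb inequality [26] in its Gaussian form. If unit vectors $u_i$ and weights $t_i>0$ satisfy $\sum_it_iu_iu_i^\top=I$ on a Euclidean space, then for standard Gaussian $g$ and nonnegative $f_i$,
$$\mathrm E\prod_if_i(u_i^\top g)^{t_i}\le\prod_i\{\mathrm Ef_i(u_i^\top g)\}^{t_i}.$$
The normalized nonzero columns of $\Pi$ satisfy this hypothesis on $V^\perp$. Our expectation is thus at most $\prod_i\{\mathrm EF(g_i)^{1/t_i}\}^{t_i}$, where a factor with $t_i=0$ is read as $1+v$.

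If $t_i<1/2$, the factor is at most $1+v\le e^{2v(1-t_i)}$. If $t_i\ge1/2$, use $F^{1/t_i}\le(1+v)^{1/t_i-1}F$ and $\mathrm EF(g_i)=1+ve^{-\gamma t_i}$. The factor is then at most $\exp\{v(1-t_i)+ve^{-\gamma/2}\}$. Multiplying these bounds proves the lemma. ∎

For $|a|\le1$ and $\omega>0$, define the probability density
$$\phi_a(u)=\phi(u)\{1+a\sin(\omega u)\}.$$
For a measurable function $a(\cdot)$, let $Q_{\theta,a}$ be the law of $n$ independent pairs with $x\sim\mathrm N(0,I_p)$ and $y=x^\top\theta+u$, where $u$ has conditional density $\phi_{a(x)}$. For a message $M$ computed from this sample, let $Q^M_{\theta,a}$ be its law.

**Proposition 2.** *Assume (7) and $\omega^2\ge C_\omega n\ell/p$, where $C_\omega$ is a large absolute constant. Let $\sup_x|a(x)|\le\alpha\le4/\omega$. Let $\theta$ be Gaussian, with any mean and with covariance at least $I_p/(32n)$. If $M$ is a function of the sample with at most $2^b$ values, then*
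$$\mathrm E_\theta\,\mathrm{KL}\big(Q^M_{\theta,a}\,\|\,Q^M_{\theta,0}\big)\le5\alpha^2(3+b/p).$$

For the entire sample, the divergence can be of order $n\alpha^2$.

*Proof.* Put $\sigma^2=1/(32n)$. The law of $\theta$ is a mixture of laws $\mathrm N(\mu,\sigma^2I_p)$, so it suffices to treat one of these. All expectations below refer to the null model $y=X\theta+u$, in which $X\in\mathbb R^{n\times p}$ and $u\in\mathbb R^n$ are standard Gaussian. The likelihood ratio of the sample is
$$R=\prod_{i=1}^n\{1+a(x_i)\sin(\omega u_i)\}.$$
By the inequality $\mathrm{KL}\le\log(1+\chi^2)$ and Jensen's inequality,
$$\mathrm E_\theta\mathrm{KL}\le\log\big[1+\mathrm E\{\mathrm E(R-1\mid M,\theta)^2\}\big].\tag{11}$$

*Step 1: removing high-order terms.* Let $J=\lfloor p/(128\ell)\rfloor\ge4\ell$ and $\mathcal C=\{c\in\{0,\pm1\}^n:|c|\le J\}$. Let $\mathcal G$ be the set of $X$ such that $\|X\|_{\rm op}\le4\sqrt n$ and
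$$\|X^\top c\|^2\ge p\|c\|^2/2\quad\text{for all }c\in\mathcal C-\mathcal C.\tag{12}$$
We have $|\mathcal C|\le|\mathcal C-\mathcal C|\le(4n+1)^{2J}\le e^{p/32}$. The standard bounds $P(\chi_p^2\le p/2)\le e^{-p/16}$ and $P(\|X\|_{\rm op}>4\sqrt n)\le e^{-2n}$ then give $P(X\notin\mathcal G)\le2e^{-p/32}$. Define
$$U=I\{X\in\mathcal G\}\sum_{E\subseteq\{1,\dots,n\},\ 1\le|E|\le J}\ \prod_{i\in E}a(x_i)\sin(\omega u_i).$$
Given $(X,\theta)$, the products for distinct sets $E$ are orthogonal, with second moments at most $\alpha^{2|E|}$. For large $C_\omega$, we have $\nu:=n\alpha^2\le J/6$. Hence
$$\mathrm E(R-1-U)^2\le2e^{-p/32}(e^\nu-1)+\sum_{j>J}\frac{\nu^j}{j!}\le\nu\big(2e^{\nu-p/32}+2^{1-J}\big)\le\alpha^2.\tag{13}$$

*Step 2: separating the message from $\theta$.* Take independent standard Gaussian vectors $z\in\mathbb R^p$ and $u^\circ\in\mathbb R^n$, and put $t=\theta+\sigma z$. For $X\in\mathcal G$, realize the errors as
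$$u=\sigma Xz+(I_n-\sigma^2XX^\top)^{1/2}u^\circ,$$
and otherwise put $u=u^\circ$. This preserves the law of $(\theta,X,u)$. For $X\in\mathcal G$,
$$y=Xt+(I_n-\sigma^2XX^\top)^{1/2}u^\circ .$$
Let $M^\circ$ equal $M$ when $X\in\mathcal G$, and a new symbol otherwise. Then $M^\circ$ is a function of $t$ and $W=(X,u^\circ)$ alone. The variable $W$ is independent of $(t,\theta)$. Given $t$, the vector $\theta$ is Gaussian with covariance $\sigma^2I_p/2$.

Since $U$ vanishes off $\mathcal G$, conditional Jensen gives
$$\mathrm E\{\mathrm E(U\mid M,\theta)^2\}\le\mathrm E\{\mathrm E(U\mid M^\circ,\theta,t)^2\}.$$
From now on fix $t$, and let $\Psi$ be the conditional version of the right side. Draw $W,W'$ conditionally independently given $M^\circ$, and independently of $\theta$. Then $\Psi=\mathrm E\,U(W,\theta)U(W',\theta)$.

Expanding the sines gives
$$U(W,\theta)=I\{X\in\mathcal G\}\sum_{c\in\mathcal C\setminus\{0\}}U_c(W)e^{-\mathrm i\omega\theta^\top X^\top c},\qquad|U_c(W)|\le(\alpha/2)^{|c|}.$$
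Put $\kappa=\omega^2\sigma^2p/4\ge C_\omega\ell/128$, and
$$D(c,c')=\|X^\top c-X'^\top c'\|^2/p,\qquad D(c')=\min_{c\in\mathcal C}D(c,c').$$
Integrating over $\theta$ yields
$$\Psi\le\mathrm E\Big[I\{X,X'\in\mathcal G\}\sum_{c,c'\in\mathcal C\setminus\{0\}}(\alpha/2)^{|c|+|c'|}e^{-\kappa D(c,c')}\Big].$$
By the arithmetic–geometric mean inequality and the symmetry of $(W,W')$, we may replace the weight $(\alpha/2)^{|c|+|c'|}$ by $(\alpha^2/4)^{|c'|}$.

Let $\bar c$ attain $D(c')$. By (12) and the triangle inequality, $D(c,c')\ge\|c-\bar c\|^2/8$. Thus $D(c,c')\ge D(c')/2+\|c-\bar c\|^2/16$, and
$$\sum_{c\in\mathcal C}e^{-\kappa D(c,c')}\le(1+2e^{-\kappa/16})^ne^{-\kappa D(c')/2}\le2e^{-\kappa D(c')/2}.$$
Consequently,
$$\Psi\le2\,\mathrm E\Big[I\{X\in\mathcal G\}\sum_{c'\in\mathcal C\setminus\{0\}}(\alpha^2/4)^{|c'|}e^{-\kappa D(c')/2}\Big].\tag{14}$$

*Step 3: each independent coincidence costs $p$ bits.* Call $c_1,\dots,c_j\in\mathcal C$ a *chain* if, for each $l\le j$,
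$$D(c_l)<e^{-4}h_l^2,\qquad\text{where }h_l=\operatorname{dist}\big(c_l,\operatorname{span}(c_1,\dots,c_{l-1})\big).$$
A chain is linearly independent. Let $\Lambda=\Lambda(X,X')$ be the greatest length of a chain, and let $V$ be the span of a chain of that length. This chain cannot be extended, so
$$D(c')\ge e^{-4}\operatorname{dist}(c',V)^2\quad\text{for all }c'\in\mathcal C.\tag{15}$$

Suppose for the moment that $X$ is fixed and $X'$ is standard Gaussian. Fix linearly independent $c_1,\dots,c_j$. Given $X'^\top c_1,\dots,X'^\top c_{l-1}$, the vector $X'^\top c_l$ is Gaussian with covariance $h_l^2I_p$. The unit ball of $\mathbb R^p$ has volume at most $(2\pi e/p)^{p/2}$. Hence this vector falls in a given ball of radius $e^{-2}h_l\sqrt p$ with probability at most $e^{-3p/2}$. A union bound over the centers $X^\top c$ and over the sequences gives
$$P(\Lambda\ge j)\le\big(|\mathcal C|^2e^{-3p/2}\big)^j\le e^{-jp}.$$

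Now return to the coupled pair. Let $\mathcal A$ range over the at most $2^b$ level sets of $M^\circ$ that lie in $\{X\in\mathcal G\}$ and have positive probability. Then
$$P(X\in\mathcal G,\Lambda\ge j)=\sum_{\mathcal A}\frac{(P\otimes P)(W\in\mathcal A,\,W'\in\mathcal A,\,\Lambda\ge j)}{P(\mathcal A)}\le2^be^{-jp}.\tag{16}$$
For the inequality, drop the requirement $W'\in\mathcal A$ and apply the preceding bound for each fixed $W$.

*Step 4: summation.* Apply (15) and Lemma 4 with $v=\alpha^2/2$ and $\gamma=e^{-4}\kappa/2$. For large $C_\omega$, we have $ne^{-\gamma/2}\le1$. The term $c=0$ in Lemma 4 equals 1, so the sum in (14) is at most $e^{\alpha^2(\Lambda+1)}-1$. Put $j_0=\lceil b/p\rceil$. By (16),
$$\Psi\le2\Big[e^{\alpha^2(j_0+1)}\Big\{1+\sum_{l\ge1}(e^{\alpha^2l}-1)e^{-lp}\Big\}-1\Big]\le2\big(e^{\alpha^2(j_0+2)}-1\big),$$
because the series is at most $\alpha^2$. This bound does not depend on $t$. Together with (13), it gives
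$$\mathrm E\{\mathrm E(R-1\mid M,\theta)^2\}\le2\alpha^2+4\big(e^{\alpha^2(j_0+2)}-1\big)\le e^{5\alpha^2(j_0+2)}-1 .$$
Substituting into (11) completes the proof. ∎

### A.4. Proof of Theorem 3

We use a standard form of Assouad's argument.

**Lemma 5.** *Let $d\ge1$, and let $\delta$ be uniform on $\{\pm s/\sqrt d\}^d\times\{0\}^{p-d}$. If the mutual information satisfies $\mathrm I(\delta;Z)\le d/100$, then every estimator $\widehat\delta(Z)$ has $P(\|\widehat\delta-\delta\|^2\ge s^2/4)\ge1/5$.*

*Proof.* Independence of the coordinates gives $\sum_{j\le d}\mathrm I(\delta_j;Z)\le d/100$. By Pinsker's and Jensen's inequalities, the expected fraction of wrongly estimated signs is at least $1/2-\sqrt{1/200}>0.42$. This fraction is therefore at least $1/4$ with probability at least $1/5$. ∎

*Step 1: the pooled term.* Take $x\sim\mathrm N(0,I_p)$ and $y=x^\top\delta+u-z_\tau$, with $u\sim\mathrm N(0,1)$ independent of $x$. Let $\delta$ be uniform on $\{\pm s/\sqrt p\}^p$, with $s^2=p/(50N)$. These models lie in $\mathcal P_0\subseteq\mathcal P_d$. The whole data set has information at most $Ns^2/2=p/100$ about $\delta$. Lemma 5, with $p$ in place of $d$, gives the lower bound $cp/N$. It remains to obtain the second term for $d\ge1$.

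*Step 2: an oscillation that moves the quantile.* Let $\omega$ be the smallest number with $\omega\ge\sqrt{C_\omega n\ell/p}$ and $\omega z_\tau\in2\pi\mathbb Z$. Then $\omega^2\le Cn\ell/p$. The distribution function of $\phi_a$ is $\Phi(t)-aF_\omega(t)$, where two integrations by parts give, uniformly in $t$,
$$F_\omega(t)=\int_t^\infty\phi(u)\sin(\omega u)\,du=\frac{\phi(t)\cos(\omega t)}{\omega}+O(\omega^{-2}).$$
For $|v|\le\omega^{-2}$, it follows that $F_\omega(z_\tau+v)\ge\phi(z_\tau)/(2\omega)$. Define
$$a_*(v)=\frac{\Phi(z_\tau+v)-\tau}{F_\omega(z_\tau+v)}.$$
Then $|a_*(v)|\le4\omega|v|$, and the $\tau$-quantile of $\phi_{a_*(v)}$ is exactly $z_\tau+v$. Set
$$v_0=\min\Big\{\frac1{\omega^2},\ \frac1{300\,\omega}\sqrt{\frac{dp}{Kb}}\Big\},\qquad\alpha=4\omega v_0,\qquad s=\frac{v_0}{\sqrt{8\ell}} .$$

Let $\delta$ be as in Lemma 5, and let $[v]$ denote $v$ clipped to $[-v_0,v_0]$. Put $a_\delta(x)=a_*([x^\top\delta])$. On every machine, generate
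$$x\sim\mathrm N(0,I_p),\qquad u\mid x\sim\phi_{a_\delta(x)},\qquad y=x^\top(\theta+\delta)+u-z_\tau-[x^\top\delta].\tag{17}$$
This satisfies (2) with $\beta_0=\theta+\delta$. Since $\alpha\omega\le4$ and $\alpha\le1/2$, the error density is 2-Lipschitz and is at least $\phi(z_\tau)/4$ at zero. Thus C2 and C3 hold. Condition C4 holds with $S=\{1,\dots,d\}$, and C1 holds whenever $\|\theta\|\le1/2$.

If $|x^\top\delta|\le v_0$, then (17) reads $y+z_\tau=x^\top\theta+u$. This happens for all $N$ observations except with probability $2Ne^{-v_0^2/(2s^2)}\le2N^{-3}$. Up to this total variation error and the known shift $z_\tau$, each machine therefore has a sample from $Q_{\theta,a_\delta}$. We work with these samples.

*Step 3: proof of (i).* Draw $\theta\sim\mathrm N(0,I_p/(16n))$ independently of $\delta$. Condition on all the randomness of the protocol, and reveal $\theta$ to the server only. Given $(\theta,\delta)$, the messages $M_1,\dots,M_K$ are independent. By Proposition 2 and $b\ge p$,
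$$\mathrm I(\delta;\theta,M_1,\dots,M_K)\le\sum_{k=1}^K\mathrm E\,\mathrm{KL}\big(Q^{M_k}_{\theta,a_\delta}\,\|\,Q^{M_k}_{\theta,0}\big)\le\frac{20K\alpha^2b}p\le\frac d{200}.$$
Apply Lemma 5 to $\widehat\delta=\check\beta-\theta$. Subtract the total variation error and the probability $P(\|\theta\|>1/2)\le p/(4n)$. It follows that some model (17) in $\mathcal P_d$ has $P(\|\check\beta-\beta_0\|^2\ge s^2/4)\ge1/10$. Finally,
$$s^2\ge c\min\Big\{\frac{p^2}{n^2\ell^3},\frac{dp^2}{Nb\ell^2}\Big\}.$$
Together with Step 1, this proves (i).

*Step 4: proof of (ii).* Replace $s$ by $\min\{v_0/\sqrt{8\ell},\sqrt{d/(100n)}\}$. Give machine 1 a sample $Z_1$ from $y=x^\top(\theta+\delta)+u-z_\tau$, with independent standard Gaussian $x$ and $u$. Leave the other machines as before. Then $\mathrm I(\delta;\theta,Z_1)\le ns^2/2\le d/200$.

Given $(\delta,Z_1)$, the message maps are fixed, and $\theta$ is Gaussian with precision matrix $16nI_p+X_1^\top X_1$, where $X_1$ is the design of machine 1. If $\|X_1\|_{\rm op}\le4\sqrt n$, the covariance is at least $I_p/(32n)$, so Proposition 2 applies. The complementary event has probability at most $e^{-2n}$, and on it each divergence is at most $n\alpha^2$. Hence
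$$\mathrm I(\delta;M_2,\dots,M_K\mid\theta,Z_1)\le21K\alpha^2b/p\le d/200 .$$
The total information is at most $d/100$. We conclude as in Step 3. ∎
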